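# The Threshold SNR of the Continuous LASSO on Large Uniform Linear Arrays and its Trade-off with Bias

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Continuous LASSO (CLASS) is normally regularized strongly enough to remove all false sources, at the price of a bias. Panahi and Viberg suggested regularizing less and discarding the weak atoms afterwards, and conjectured that the unregularized version has a higher threshold SNR. We determine this threshold along the whole regularization path. The setting is a half-wavelength uniform linear array with $m\to\infty$ sensors, fixed numbers of sources and snapshots, white Gaussian noise of variance $\sigma^2$, and output SNRs proportional to $\ln m$. For sources many beamwidths apart and $\lambda=\tau\sigma\sqrt{m\ln m}$, the threshold is given by a deterministic extremal problem. It equals the single-source Maximum Likelihood (ML) threshold exactly when $\tau_c\le\tau\le1$, where $\tau_c=0.08815\ldots$ is an explicit function of the peak sidelobe level. For unregularized CLASS, with atoms pooled over a small fraction of a beamwidth, the loss against ML is finite and at least 0.59 dB. For close sources that satisfy the usual nondegeneracy condition, the first order squared bias can therefore be lowered by 21.1 dB from its value at $\tau=1$, and no further, without losing the ML threshold for an isolated source.**

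***Index Terms*—Continuous LASSO, atomic norm, DOA estimation, threshold SNR, regularization parameter.**

## I. Introduction

Penalizing the $\ell_1$ norm over a continuum of atoms turns Direction of Arrival (DOA) and frequency estimation into a convex problem [1], [2], [3]. For the penalized estimator there are now denoising rates [3], [4], localization bounds [5], and conditions for recovering the correct number of sources [6], [7], [8]. These guarantees place the Regularization Parameter (RP) $\lambda$ above the highest peak of the beamformed noise, which for $m$ sensors is about $\sigma\sqrt{m\ln m}$. The closest of them to our question is that of Li and Tang [7]. They show, for a weighted version, that an output SNR of a large constant times $\ln m$ suffices. Simulations indicate that a smaller RP also works [9]. The solution then contains a growing number of interacting false atoms, and the cited analyses do not apply.

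Panahi and Viberg [1] found that CLASS differs from ML essentially by a bias proportional to $\lambda$. They closed their paper by proposing to take $\lambda=0$ and remove the outliers by thresholding. They expected, without proof, that this raises the threshold SNR, so that bias is traded against threshold. In this work we prove their expectation for large arrays and locate the exact point at which the trade-off begins.

### Framework

We consider a large Uniform Linear Array (ULA) in white Gaussian noise, with fixed numbers of sources and snapshots. Output SNRs are proportional to $\ln m$, since the ML threshold for one source is $\ln m$ to leading order [10], [11]. Write $\lambda=\tau\sigma\sqrt{m\ln m}$, so that the rule studied in [1] has $\tau\to1$. The results are as follows.

a) For every $\tau\ge0$, the normalized amplitude of the largest outlier is a deterministic number $U(\tau)$ in the limit. For widely separated sources, the threshold SNR is $(\tau+U(\tau))^2\ln m$. The RP may depend on the data in any way. At $\tau=0$, atoms are pooled over a small window.

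b) We have $\tau+U(\tau)=1$ exactly when $\tau_c\le\tau\le1$, where

$$\tau_c=\frac{1-\rho}{\rho}\left(\frac1{\sqrt{1-\rho^2}}-1\right),\qquad \rho=-\min_t\frac{\sin\pi t}{\pi t}. \tag{1}$$

The usual RP can thus be divided by 11.3 without changing the threshold.

c) Below $\tau_c$ the threshold is strictly higher, and it remains finite at $\tau=0$.

Thresholded LASSO estimators are well known in regression [12]. Ke and Wang [13] computed their error exponents for Gram matrices made of independent $2\times2$ blocks, and our two-atom example is a calculation of that kind. The continuous problem has no independent blocks, and its neighboring atoms are arbitrarily coherent.

### Methodology

*Noise patterns:* Around its largest excursions, the beamformed noise takes the shape of every band-limited function of at most unit energy. This is a functional Erdős–Rényi law in the sense of [14].

*Localization:* The main difficulty is to show that CLASS responds to such a pattern as though the rest of the data were absent. The sidelobes of a ULA are not summable, and at $\lambda=0$ the solution interpolates all of the noise. We show that, under a Poisson weight, the dual solution exactly solves a local problem. Gaussian concentration and translation symmetry then force an associated holomorphic function to be nearly positive, which prevents errors from accumulating across scales.

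*Extremal problem:* A noise pattern can enlarge one false atom by creating others on its negative sidelobes. One inequality, valid for any number of atoms, shows that this is profitable only below $\tau_c$.

### Organization

Section II gives the model and Section III the limiting problem. Section IV contains the main results, and Section V evaluates the constants. The localization argument occupies Appendices A to C.

## II. Problem Statement

### A. Data Model

We observe $T$ snapshots $\mathbf X=\sum_j\mathbf a(t_j)\mathbf S_j+\mathbf N$, where the entries of $\mathbf N$ are independent $\mathcal{CN}(0,\sigma^2)$. Directions are measured in beamwidths: $t$ corresponds to the electrical angle $2\pi t/m$, and distances are taken modulo $m$. With the phase reference at the center of the array,

$$\mathbf a(t)=(e^{-2\pi i\xi t})_{\xi\in\Xi_m},\qquad \Xi_m=\Big\{\tfrac{k-(m-1)/2}{m}:k=0,\dots,m-1\Big\}.$$

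Let $V_m$ be the space of $\mathbb C^T$-valued trigonometric polynomials with frequencies in $\Xi_m$, normed by $\|g\|^2=\int_0^m|g|^2$. Functions and measures are extended to $\mathbb R$ by $g(t+m)=(-1)^{m-1}g(t)$. The projection $\Pi_m$ onto $V_m$ is convolution over one period with $\sin(\pi t)/(m\sin(\pi t/m))$. The dot product in $\mathbb C^T$ is bilinear.

Put $\ell=\sqrt{\ln m}$ and

$$y(t)=\frac{\mathbf a(t)^H\mathbf X}{\sigma\ell\sqrt m},\qquad s_j=\frac{\sqrt m\,\mathbf S_j}{\sigma\ell},\qquad \tau=\frac{\lambda}{\sigma\ell\sqrt m}.$$

Then $y=\Pi_m\mu_*+w$ with $\mu_*=\sum_js_j\delta_{t_j}$. The samples $w(0),\dots,w(m-1)$ are orthonormal coordinates of $w$, and they are independent $\mathcal{CN}(0,\ell^{-2}\mathbf I)$. The output SNR of source $j$ is $m|\mathbf S_j|^2/\sigma^2=|s_j|^2\ln m$.

Throughout, $T$ is fixed and $\mu_*$ is a *scene*. This means a fixed finite list of finitely supported measures $\mu^g$, called *groups*, translated to centers $c_{g,m}$ whose mutual distances tend to infinity. A group with one atom is an *isolated source*.

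### B. CLASS with Thresholding

In these units, CLASS minimizes $\frac12\|y-\Pi_m\mu\|^2+\tau\|\mu\|_{TV}$ over $\mathbb C^T$-valued measures on one period. At $\tau=0$ it minimizes $\|\mu\|_{TV}$ subject to $\Pi_m\mu=y$, which is called noiseless CLASS in [1]. By convex duality, $\mu$ is a solution if and only if some $Q\in V_m$ satisfies

$$|Q|\le1,\qquad \mu=Q\nu\ \text{ with }\nu=|\mu|,\qquad \Pi_m\mu+\tau Q=y. \tag{2}$$

We do not assume uniqueness. All statements concern every solution.

**Definition 1.** Fix $0\le r<1/4$ and let $M(t)=\nu([t-r,t+r])$. A solution *separates the sources from the outliers* if

$$\min_j\ \sup_{|t-t_j|\le1/2}M(t)\ >\ \sup\{M(t):|t-t_j|>1/2\text{ for all }j\}.$$

For $r=0$, this says that some threshold on the individual atoms keeps every source and removes every outlier. Taking $r>0$ pools atoms that have split, as they can do without regularization [15].

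## III. The Limiting Problem

### A. Construction

Let $PW$ be the space of functions in $L^2(\mathbb R;\mathbb C^T)$ with spectrum in the *band* $[-\frac12,\frac12]$. We use the real inner product $\langle f,g\rangle=\operatorname{Re}\int\bar f\cdot g$. Write $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. For a finite measure $\mu$ on $\mathbb R$, let $\Pi\mu=\operatorname{sinc}*\mu$, so that $\langle g,\Pi\mu\rangle=\operatorname{Re}\int\bar g\cdot d\mu$ for $g\in PW$.

We call $(\mu,Q)$ a *certified pair* if $\mu$ is finite, $Q\in PW$, $|Q|\le1$ and $\mu=Q|\mu|$. Since $Q$ is analytic and vanishes at infinity, the set $\{|Q|=1\}$ is finite, and so is the support of $\mu$. Define

$$U(\tau)=\sup\{|\mu(\{0\})|:(\mu,Q)\text{ certified},\ \|\Pi\mu+\tau Q\|\le1\},\qquad \Theta(\tau)=\tau+U(\tau). \tag{3}$$

### B. Preliminary Observations

**Lemma 1.** Let $\mu=Q|\mu|$ be a finite measure, where $|Q|\le1$ and $Q$ has spectrum in the band but need not lie in $L^2$.

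(i) If $(\mu_0,Q_0)$ is certified and $\Pi\mu+\tau Q=\Pi\mu_0+\tau Q_0$ for some $\tau\ge0$, then $\mu=\mu_0$.

(ii) Suppose $\mu=\sum_{j=1}^nc_j\delta_{t_j}$. For $0<\theta<1$, $0<\delta\le1$ and $\epsilon=(1-\theta)/(2n)$, put

$$\mu_\theta=\sum_jc_j\delta_{t_j/\theta},\qquad Q_{\theta,\delta}(t)=Q(\theta t)\Big[1-\delta\prod_j\big(1-\operatorname{sinc}^2(\epsilon(t-t_j/\theta))\big)\Big].$$

If $\delta=1$ or $Q\in PW$, this pair is certified, and $(|Q_{\theta,\delta}|^2)''<0$ at its atoms. As $\theta\to1$, $\Pi\mu_\theta\to\Pi\mu$ in $L^2$. If $Q\in PW$ and also $\delta\to0$, then $Q_{\theta,\delta}\to Q$ in $L^2$.

*Proof:* (i) Let $h=\mu-\mu_0$ and

$$I=\operatorname{Re}\int\overline{(Q-Q_0)}\cdot dh=\int(1-\operatorname{Re}\bar Q_0\cdot Q)\,d(|\mu|+|\mu_0|)\ge0.$$

If $\tau>0$, then $Q\in PW$ and $\|\Pi h\|^2=-\tau I$, so $\Pi h=0$ and $I=0$. If $\tau=0$, then $\Pi h=0$, so $h$ annihilates $Q_0$ and $Q(\theta t)\operatorname{sinc}((1-\theta)t)\in PW$. Letting $\theta\to1$ again gives $I=0$.

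In both cases, $\mu$ is carried by the finite set $\{|Q_0|=1\}$. Hence $\hat h$ is an exponential sum that vanishes on the band, and $h=0$.

(ii) The bracket lies in $[0,1]$ and has spectrum in $[-n\epsilon,n\epsilon]$. At each $t_j/\theta$ it equals 1 and has negative second derivative. For $\delta=1$ it is $O(t^{-2})$. The convergence statements follow from continuity of translations and dilations in $L^2$. ∎

## IV. Performance Analysis

### A. Outliers Along the Solution Path

**Theorem 1.** $U(\tau)$ is finite for every $\tau\ge0$. For each scene there are events $\Omega_m$, determined by the noise, with $\Pr(\Omega_m)\to1$ and the following property. Take any realizations in $\Omega_m$, any $\tau_m\to\tau\in[0,\infty)$ and any solutions $(\mu_m,Q_m)$ of (2) at $\tau_m$, possibly along a subsequence. Let $\nu_m=|\mu_m|$.

(a) For each $\varepsilon>0$ there is $r>0$, independent of the chosen sequences, such that

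$$\limsup\nu_m([t_m-r,t_m+r])\le U(\tau)+\varepsilon$$

whenever the distance from $t_m$ to the sources tends to infinity.

(b) For every $r>0$, and also for $r=0$ when $\tau>0$,

$$\liminf\ \sup\{\nu_m([t-r,t+r]):t\text{ at distance}\ge\sqrt m\text{ from the sources}\}\ge U(\tau).$$

(c) If $\tau>0$, each group has a unique certified pair with $\Pi\mu+\tau Q=\Pi\mu^g$. After centering at $c_{g,m}$, we have $\mu_m\to\mu$ and $\nu_m\to|\mu|$ vaguely, and $Q_m\to Q$ locally uniformly with all derivatives. If $\tau=0$ and $\mu^g$ belongs to a certified pair, the two measures converge to $\mu^g$ and $|\mu^g|$.

*Proof:* See Appendices A to C. ∎

The events $\Omega_m$ do not involve the RP, so the theorem covers data-dependent selection rules.

### B. The Critical Regularization

A noise peak of unit height produces an atom of size $1-\tau$. The next theorem decides when another pattern of the same energy produces a larger one.

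**Theorem 2.** For every $T$, we have $\Theta(\tau)=1$ on $[\tau_c,1]$ and $\Theta(\tau)=\tau$ on $[1,\infty)$. For $0\le\tau<\tau_c$,

$$\Theta(\tau)\ge1+\frac{\rho}{1-\rho}(\tau_c-\tau)>1. \tag{4}$$

Moreover, $\Theta(0)^2\ge(\frac12+4G/\pi^2)^{-1}$, where $G$ is Catalan's constant.

*Proof:* *Upper bound.* Let $\tau\ge\tau_c$. Take a certified pair with $c=|\mu(\{0\})|>0$ such that $f=\Pi\mu+\tau Q$ has norm at most 1. We show that $c+\tau\le1$.

Put $u=Q(0)$ and $a=u\operatorname{sinc}$, so that $\|a\|=\langle a,Q\rangle=1$. Let $\mu'$ be $\mu$ without its atom at 0, let $M'$ be its total variation, and set

$$\gamma=-\langle a,\Pi\mu'\rangle=-\int q(t)\operatorname{sinc}t\ d|\mu'|(t),\qquad q=\operatorname{Re}\bar u\cdot Q.$$

Then $c+\tau=\langle a,f\rangle+\gamma$. This settles the case $\gamma\le0$, so assume $p=\gamma/M'>0$.

We claim that $p\le\rho$. For $|t|\ge1$ we have $|\operatorname{sinc}t|\le\rho$. A real function with spectrum in the band and $|q|\le1$ satisfies $q'^2+\pi^2q^2\le\pi^2$ [16, Ch. 11]. Since $q(0)=1$, this gives $q(t)\ge\cos\pi t$ for $|t|\le1$. On that interval, therefore,

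$$q(t)\operatorname{sinc}t\ge\cos(\pi t)\operatorname{sinc}t=\operatorname{sinc}2t\ge-\rho,$$

which proves the claim.

Let $Q^\perp=Q-a$, which is orthogonal to $a$, and let $\kappa=\|Q^\perp\|$. For some atom $t$ of $\mu'$, the unit vector $g=Q(t)\operatorname{sinc}(\cdot-t)$ has $\langle a,g\rangle=-p'$ with $p'\ge p$. Thus $1+p'=\langle Q^\perp,g\rangle\le\kappa\sqrt{1-p'^2}$, and

$$\kappa^2\ge\frac{1+p}{1-p}. \tag{5}$$

Next, $\langle Q^\perp,f\rangle=M'+\gamma+\tau\kappa^2$. With $\eta=p/(1+p)$ we have $\gamma=\eta(M'+\gamma)$. Hence

$$c+\tau=\langle a+\eta Q^\perp,f\rangle-\tau\eta\kappa^2\le\sqrt{1+\eta^2\kappa^2}-\tau\eta\kappa^2=1+\eta\kappa^2\left(\frac{\eta}{1+\sqrt{1+\eta^2\kappa^2}}-\tau\right).$$

By (5), the last fraction is at most

$$\frac{p}{(1+p)\big(1+(1-p^2)^{-1/2}\big)}.$$

This expression increases on $(0,\rho]$, since its logarithmic derivative is at least $\frac1{p(1+p)}-\frac p{1-p^2}>0$. It equals $\tau_c$ at $p=\rho$. So $c+\tau\le1$.

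It follows that $U(\tau)=0$ for $\tau\ge1$. For $\tau<1$, the pair $((1-\tau)u\delta_0,\ u\operatorname{sinc})$ attains $c=1-\tau$.

*Lower bounds.* Scalar examples suffice, since they can be multiplied by a unit vector. Let $t_*=1.4303\ldots$ be the positive minimizer of sinc. Appendix D shows that

$$Q(t)=\frac{\operatorname{sinc}t+\operatorname{sinc}(t-t_*)}{1-\rho} \tag{6}$$

satisfies $|Q|\le1$. Also $Q(0)=Q(t_*)=1$. For $\tau\le\tau_c$, both coefficients of

$$\mu=\Big(\frac1{\sqrt{1-\rho^2}}-\frac\tau{1-\rho}\Big)\delta_0+\Big(\frac\rho{\sqrt{1-\rho^2}}-\frac\tau{1-\rho}\Big)\delta_{t_*}$$

are positive, so $(\mu,Q)$ is certified. The function $\Pi\mu+\tau Q=(\operatorname{sinc}t+\rho\operatorname{sinc}(t-t_*))/\sqrt{1-\rho^2}$ has norm 1. This gives (4).

For $\tau=0$, place a unit atom at 0 and atoms of mass $p_k=2/(\pi(4k-1))$ at $\pm(2k-\frac12)$ for $k\le K$. This positive measure is certified by the bracket in Lemma 1(ii), centered at its atoms, with $\delta=1$. The added atoms are at integer distances from each other, and $\operatorname{sinc}(2k-\frac12)=-p_k$. Hence

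$$\|\Pi\mu\|^2=1-2\sum_{k\le K}p_k^2\ \longrightarrow\ \frac12+\frac{4G}{\pi^2}\qquad(K\to\infty).$$

Rescaling $\mu$ proves the last claim. ∎

### C. Threshold SNR

**Theorem 3.** Let the scene consist of isolated sources, and put $s=\min_j|s_j|$. Let $\tau_m$ be any possibly random choice that converges in probability to $\tau\in[0,\infty)$. The following hold for every sufficiently small $r>0$, and also for $r=0$ when $\tau>0$.

- If $s>\Theta(\tau)$, then with probability tending to one every solution separates the sources from the outliers.
- If $s<\Theta(\tau)$, then with probability tending to one no solution does.

Thus the threshold output SNR is $\Theta(\tau)^2\ln m$.

*Proof:* Intersect $\Omega_m$ with $\{|\tau_m-\tau|\le\varepsilon_m\}$, where $\varepsilon_m\to0$ slowly, and apply Theorem 1.

Near source $j$, the limit is one atom of size $(|s_j|-\tau)_+$ at the true direction. For $\tau>0$, its certificate is $s_j\operatorname{sinc}/\max(|s_j|,\tau)$. In that case $|Q_m|^2$ is eventually strictly concave near the source, so there is at most one atom there.

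The left side of Definition 1 therefore tends to $(s-\tau)_+$. Windows on the right side that stay at bounded distance from a source have vanishing mass. Parts (a) and (b) control the remaining windows.

This proves both claims except when $\tau\ge1$ and $s<\tau$. In that case $|Q_m|<1$ near the weakest source, so the left side is eventually zero. ∎

For one source, ML maximizes $|y|$. By Lemma 4 in Appendix B, its threshold is $s=1$. No estimator has a lower one. Indeed, if the waveform is known and the direction is uniform on the $m$ integer points, the most probable direction maximizes $\operatorname{Re}\bar s_1\cdot y(k)$. For $s<1$ this choice is wrong with probability tending to one.

By Theorems 2 and 3, thresholded CLASS attains this optimal threshold exactly when $\tau\in[\tau_c,1]$. The case $\tau=0$ proves the conjecture of [1] in the present setting.

### D. The Trade-off with Bias

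The first order DOA bias arises from interaction between sources, so we now add a group $\mu_0=\sum_jc_j\delta_{t_j}$. Let $Q_0$ be the element of $PW$ of least norm with $Q_0(t_j)=c_j/|c_j|$ and $\operatorname{Re}\bar c_j\cdot Q_0'(t_j)=0$. It has the form

$$Q_0=\sum_j\alpha_j\operatorname{sinc}(\cdot-t_j)+\beta_jc_j\operatorname{sinc}'(\cdot-t_j),\qquad\beta_j\in\mathbb R.$$

Call $\mu_0$ *nondegenerate* if $|Q_0|<1$ away from the $t_j$ and $(|Q_0|^2)''(t_j)<0$. This is the condition of [6], a strict form of the pure case of [1]. The $\beta_j$ are the large-array counterparts of the bias coefficients in [1, eq. (19)].

For example, two unit in-phase sources at a large even distance $d$ are nondegenerate, and $\beta_j=\pm3d/(\pi^2d^2-9)\ne0$.

**Corollary 1.** Let the scene consist of an isolated source of amplitude $s_0>1$ and a group $s\mu_0$, with $\mu_0$ nondegenerate.

(a) Let $0\le\tau'<\tau_c-(s_0-1)(1-\rho)/\rho$ and $0<r<1/4$. With probability tending to one, simultaneously for all $\tau\in[0,\tau']$, some window at distance at least $\sqrt m$ from the sources outweighs every window centered within $1/2$ of the isolated source.

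(b) If $\tau_m\to\tau\in[\tau_c,1]$, then with probability tending to one the atom of the isolated source exceeds every atom at distance at least $\sqrt m$ from the sources.

(c) If $\tau_m\to\tau>0$ and $\tau/s$ is small enough, then with probability tending to one there is exactly one atom near each source of the group. Its error, in beamwidths, converges in probability to a constant equal to $\beta_j\tau/s+O(\tau^2/s^2)$.

*Proof:* If (a) failed on $\Omega_m$ for infinitely many $m$, the offending RPs would have a limit point $\tau\le\tau'$. There $U(\tau)>s_0-\tau$ by (4), which contradicts Theorem 1(b) and (c). Part (b) follows as in Theorem 3.

For (c), we use the perturbation argument of [1], [6]. After scaling, the limiting problem has data $\Pi\mu_0$ and RP $\epsilon=\tau/s$. At $\epsilon=0$, the stationarity equations in the amplitudes and positions have a nonsingular Gram matrix as their Jacobian. They therefore have a smooth solution branch $\mu_\epsilon$.

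Differentiating these equations shows that $\Pi(\mu_0-\mu_\epsilon)/\epsilon\to Q_0$ in $PW$, and that the positions are $t_j+\epsilon\beta_j+O(\epsilon^2)$. Convergence in $PW$ implies uniform convergence of all derivatives. So for small $\epsilon$ this residual certifies $\mu_\epsilon$, and its squared modulus is strictly concave at the atoms. Now apply Theorem 1(c). ∎

As $s_0\downarrow1$, the least usable $\tau$ tends to $\tau_c$, even for an oracle that inspects the whole path. The Cramér–Rao bound for the group is of order $1/(s^2\ln m)$ squared beamwidths. When $\beta_j\neq0$ and $s$ is large, retaining the ML threshold thus forces a squared error of order $\ln m$ times that bound.

## V. Numerical Values

The peak sidelobe is $\rho=0.21723\ldots$, which gives $\tau_c=0.08815\ldots$. Also $(\frac12+4G/\pi^2)^{-1}=1.1478\ldots$. The table evaluates the asymptotic formulas and involves no simulation.

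| $\tau$ | Threshold SNR relative to ML | First order squared bias relative to $\tau=1$ |
|---|---|---|
| $\tau>1$ | $20\log_{10}\tau$ dB | $20\log_{10}\tau$ dB |
| $1$ | 0 dB | 0 dB |
| $\tau_c$ | 0 dB | $-21.1$ dB |
| $0<\tau<\tau_c$ | strictly positive | $20\log_{10}\tau$ dB |
| $0$, with pooling | finite, at least 0.59 dB | term absent |

## VI. Conclusion

For large ULAs and widely separated sources, we determined the threshold SNR of thresholded CLASS at every normalized RP. Reducing the RP from its usual value to $\tau_c$ times that value removes most of the bias and leaves the threshold unchanged. Any further reduction raises the threshold.

The results concern the leading term in $\ln m$, so convergence may be slow. For $\tau<\tau_c$, the threshold is characterized by (3), but we have not evaluated it in closed form. We also leave open whether pooling can be omitted at $\tau=0$.

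## Appendix A: Local Optimality

For $z=t+iL$ with $L\ge1$, let

$$P_z(x)=\frac{L}{\pi((x-t)^2+L^2)},\qquad\langle f,g\rangle_z=\operatorname{Re}\int_{\mathbb R}P_z\,\bar f\cdot g,\qquad\|f\|_z^2=\langle f,f\rangle_z.$$

Constants $C$ may depend on $T$, the scene and an upper bound for $\tau$. We use three elementary facts:

- $|P_{z+u}-P_z|\le(2/L)P_z$ for real $|u|\le1$.
- For $L\le2m$, the $m$-periodization of $P_z$ is at most $C/L$. Hence $\|g\|_z\le CL^{-1/2}\|g\|$ on $V_m$.
- On the disc $D_L(t)=\{z:|z-t-iL|<3L/4\}$, the kernels $P_z$ are comparable up to an absolute factor.

Let $\mu$ have Fourier coefficients $\hat\mu(\xi)=m^{-1}\int_{[0,m)}e^{-2\pi i\xi x}d\mu(x)$ for $\xi\in\Xi_m+\mathbb Z$. For $g\in V_m$, define

$$B_+(z)=\sum_{\xi>1/2}\hat\mu(\xi)e^{2\pi i(\xi-1/2)z},\qquad B_-(z)=\sum_{\xi<-1/2}\overline{\hat\mu(\xi)}\,e^{2\pi i(-\xi-1/2)z},$$

$$g_+(z)=e^{i\pi z}\overline{g(\bar z)},\qquad g_-(z)=e^{i\pi z}g(z).$$

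All four functions have only positive frequencies. In particular $g_\pm(z)=\int P_zg_\pm$, so $|g_\pm(z)|\le\|g\|_z$. For $b=(b_+,b_-)$, write $|b|=|b_+|+|b_-|$ and

$$[g,b]_z=g_+(z)\cdot b_++g_-(z)\cdot b_-.$$

As Fourier series, $\mu-\Pi_m\mu=e^{i\pi x}B_++e^{-i\pi x}\overline{B_-}$. Multiplying by $\bar g$ gives $g_+\cdot B_++\overline{g_-\cdot B_-}$. Poisson integration then yields

$$\operatorname{Re}\int P_z\,\bar g\cdot d\mu=\langle g,\Pi_m\mu\rangle_z+\operatorname{Re}[g,B(z)]_z. \tag{7}$$

Let $\mathcal Q=\{g\in V_m:|g|\le1\}$. Summing the geometric series gives $|B_\pm(z)|\le\|\mu\|_{TV}/(2\pi L)$. So for every measure $\mu$,

$$|\langle g,\Pi_m\mu\rangle_z|\le C\|\mu\|_{TV}/L\qquad(g\in\mathcal Q,\ L\le2m). \tag{8}$$

From now on, $(\mu,Q)$ satisfies (2). Define

$$H(z)=[Q,B(z)]_z,\qquad E(z)=\int P_z\,d\nu+\tau\|Q\|_z^2.$$

The function $H$ is holomorphic. Taking $g=Q$ in (7) gives

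$$E(z)=\langle Q,y\rangle_z+\operatorname{Re}H(z). \tag{9}$$

The Poisson integrals of $e^{\mp i\pi x}(\mu-\Pi_m\mu)$ are $B_++\overline{e^{2\pi iz}B_-}$ and $e^{2\pi iz}B_++\overline{B_-}$. Since $|e^{2\pi iz}|\le e^{-2\pi}$ and $\Pi_m\mu=y-\tau Q$, we obtain

$$|B(z)|\le3\Big(\int P_z\,d\nu+\tau\|Q\|_z+\|y\|_z\Big),\qquad|H(z)|\le3\big(E(z)+\|y\|_z\big). \tag{10}$$

Finally, set

$$\Psi_y(z,b,\tau)=\max_{g\in\mathcal Q}\Big\{\langle g,y\rangle_z+\operatorname{Re}[g,b]_z-\frac\tau2\|g\|_z^2\Big\}. \tag{11}$$

**Lemma 2.** For $b=B(z)$, the maximum in (11) is attained at $Q$. Consequently,

$$|H(z)|-\operatorname{Re}H(z)\le\max_{|\zeta|=1}\Psi_y(z,\zeta B(z),\tau)-\Psi_y(z,B(z),\tau), \tag{12}$$

$$|H(z)|-\operatorname{Re}H(z)\le2\sup_{|u|\le1}|\langle Q(\cdot+u),y\rangle_z|+\frac CL\big(E(z)+\|y\|_z\big). \tag{13}$$

*Proof:* By (2) and (7), the objective in (11) equals

$$\operatorname{Re}\int P_z\,\bar g\cdot d\mu+\tau\langle g,Q\rangle_z-\frac\tau2\|g\|_z^2.$$

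This is at most $\int P_zd\nu+\frac\tau2\|Q\|_z^2$, with equality at $g=Q$. To get (12), choose $\zeta$ with $\zeta H(z)=|H(z)|$ and use $Q$ as a competitor for $b=\zeta B(z)$.

For (13), write $\zeta=e^{-i\pi u}$ with $|u|\le1$. The definitions give

$$[g(\cdot+u),b]_z=[g,e^{-i\pi u}b]_{z+u}. \tag{14}$$

Use $Q(\cdot+u)$ as a competitor for $b=B(z)$. Its middle term in (11) is at least $|H(z)|-(2/L)\|Q\|_z|B(z)|$. Its quadratic term differs from that of $Q$ by at most $(\tau/L)\|Q\|_z^2$. Now apply (10). ∎

**Lemma 3.** If $H$ is holomorphic on $D_L(t)$ and $|H|-\operatorname{Re}H\le\delta$ there, then

$$|H(t+iL/2)|^{1/2}\le|H(t+iL)|^{1/2}+C\sqrt\delta.$$

*Proof:* We may assume $\delta>0$. Since $\operatorname{Re}H\ge-\delta/2$, the principal root $R=\sqrt{H+\delta}$ is holomorphic. It satisfies

$$2(\operatorname{Im}R)^2=|H+\delta|-\operatorname{Re}(H+\delta)\le\delta.$$

The Borel–Carathéodory inequality gives $|R(t+iL/2)-R(t+iL)|\le C\sqrt\delta$. Also $\big||R|-|H|^{1/2}\big|\le\sqrt\delta$. ∎

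## Appendix B: The Noise Events

**Lemma 4.** There are events $\Omega_m$ with $\Pr(\Omega_m)\to1$ such that the following hold for any realizations in $\Omega_m$.

(i) $\sup|w|\le2$. For any centers $t_m$, every subsequence of $w(t_m+\cdot)$ has a further subsequence converging locally uniformly to an element of the unit ball of $PW$.

(ii) Every element of that ball is the limit of $w(t_m+\cdot)$ for some centers at distance at least $\sqrt m$ from the sources.

(iii) $w(c_{g,m}+\cdot)\to0$ locally uniformly.

(iv) $\|w\|\le C\sqrt m/\ell$. For all $t$, $1\le L\le2m$, $|b|\le m^2$ and $0\le\tau\le m$,

$$\|w\|_z\le C(\ell^{-1}+L^{-1/2}),\qquad|\Psi_w(z,b,\tau)-\mathbb E\Psi_w(z,b,\tau)|\le CL^{-1/2}.$$

*Proof:* The vector $\sqrt2\,\ell w$ is a standard real Gaussian vector in $V_m$. We use Gaussian isoperimetry and concentration [17] in two forms. The $x$-neighborhood of a set of probability at least $1/2$ has probability at least $1-m^{-x^2}$. A $K$-Lipschitz function of $w$ deviates from its mean by more than $Kx$ with probability at most $2m^{-x^2}$.

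The variances of $\ell w(t)$ and $\ell w'(t)$ are bounded. Hence $\mathbb E\sup_{|t|\le R}|w|\le C_R/\ell$ for fixed $R$. This gives (iii) on any fixed window.

For (i), fix $R\ge1$ and $\varepsilon>0$. By isoperimetry, except with probability $m^{-(1+\varepsilon)^2}$, the function $w$ is within $2C_R/\ell$ on $[-R,R]$ of some $v\in V_m$ with $\|v\|\le1+\varepsilon$. A union bound covers all $m$ integer translates of the window. Such functions satisfy $|v(z)|\le(1+\varepsilon)e^{\pi|\operatorname{Im}z|}$. By Montel's theorem, Fatou's lemma and the Paley–Wiener theorem, they have subsequential limits in $PW$ of norm at most $1+\varepsilon$.

For (ii), fix $f\in PW$ with $\|f\|<1$ and an integer $R$. For an integer $k$, consider the event that $|w(k+j)-f(j)|\le\varepsilon$ for all integers $|j|\le R$. We have $\sum_j|f(j)|^2=\|f\|^2$. A Gaussian change of mean and Jensen's inequality show that the event has probability at least $(1-o(1))m^{-\|f\|^2}$. There are $(1-o(1))m/(2R+1)$ disjoint, independent blocks at the required distance from the sources. So some block realizes the event with probability tending to one.

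Impose these events with $R=k_m$ and $\varepsilon=1/k_m$, for the first $k_m$ members of a dense sequence in the open unit ball, where $k_m\to\infty$ slowly. This gives (i) and (iii). For any $f$ in the closed ball, it also gives centers with $w(t_m+j)\to f(j)$ at every integer $j$. By (i) and the sampling theorem, $w(t_m+\cdot)\to f$.

For (iv), we have $\mathbb E\|w\|^2=Tm/\ell^2$ and $\mathbb E\|w\|_z^2=T/\ell^2$. Both $\|w\|_z$ and $\Psi_w$ are $CL^{-1/2}$-Lipschitz in $w$, and both are $2m$-periodic in $t$. Apply concentration, with a large constant $x$, on a grid of mesh $m^{-4}$ in $(z,b,\tau)$. The grid has $m^{O(T)}$ points. The objective in (11) is the Poisson integral of a function bounded by $\sup|w|+|b|+\tau$. Hence moving to the nearest grid point changes the quantities in (iv) by $O(1/m)$. ∎

## Appendix C: Proof of Theorem 1

Throughout, the noise lies in $\Omega_m$ and $\tau_m$ is bounded. Thus $\sup|y|\le C$ and $\|y\|_z\le C(\ell^{-1}+L^{-1/2})$ for $1\le L\le2m$.

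### A. A Uniform Bound on the Local Mass

We claim that, for all $t$ and $1\le L\le m$,

$$E(t+iL)+|H(t+iL)|\le C(L^{-1/2}+\ell^{-1}). \tag{15}$$

By (14), $\Psi_{w(\cdot+u)}(z,b,\tau)=\Psi_w(z+u,e^{-i\pi u}b,\tau)$. The noise is stationary, and $|P_{z+u}-P_z|\le(2/L)P_z$ for $|u|\le1$. Therefore, for $|\zeta|=1$,

$$|\mathbb E\Psi_w(z,\zeta b,\tau)-\mathbb E\Psi_w(z,b,\tau)|\le C(1+|b|)/L.$$

Also $|\Psi_y-\Psi_w|\le\|\Pi_m\mu_*\|_z\le CL^{-1/2}$.

Pairing (2) with $Q$ gives

$$\nu([0,m))+\tau\|Q\|^2\le\sqrt m\,\|y\|\le Cm/\ell. \tag{16}$$

By (10), $|B(z)|\le m^2$ for large $m$, so Lemma 4(iv) applies with $b=\zeta B(z)$. Now (12) and (10) give

$$|H(z)|-\operatorname{Re}H(z)\le CL^{-1/2}+CE(z)/L\qquad(1\le L\le2m).$$

For $4\le L\le m$, comparability of the kernels and (9) give $E\le C(1+|H(t+iL)|)$ on $D_L(t)$. With $h(L)=|H(t+iL)|^{1/2}$, Lemma 3 yields

$$h(L/2)\le(1+CL^{-1/2})\,h(L)+CL^{-1/4}.$$

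At the power of two $L\in(m/2,m]$, (16) and (10) give $h(L)^2\le C/\ell$. Iterate downwards. The product of the multiplicative factors is bounded and the additive terms form a geometric series. This proves the bound on $H$ at dyadic heights.

Equation (9) gives the bound on $E$ at those heights. Comparability and (10) extend both bounds to all heights, proving (15). In particular, $\nu([t,t+1])\le C$ for every $t$.

### B. Passage to the Limit

Suppose $\tau_m\to\tau$ and $y(t_m+\cdot)\to f\in PW$ locally uniformly. Center all objects at $t_m$. Along a subsequence, $Q_m\to Q$ locally uniformly in $\mathbb C$, $\nu_m\to\nu$ vaguely, and $H_m\to H$ locally uniformly on $\{\operatorname{Im}z>1\}$. Here $|Q|\le1$, the spectrum of $Q$ lies in the band, and $|Q|=1$ on the support of $\nu$. Put $\mu=Q\nu$.

The uniform mass bound lets us pass to the limit against any continuous function that is $O(x^{-2})$. If such a function $\psi$ has spectrum in the band, its signed periodization lies in $V_m$. So (2) gives

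$$\int\bar\psi\cdot d\mu+\tau\int\bar\psi\cdot Q=\int\bar\psi\cdot f. \tag{17}$$

Relations (9) and (13) also pass to the limit, with $f$ in place of $y$. The bound (15) becomes $E+|H|\le CL^{-1/2}$. Define

$$N(L)=\sup\{|\langle Q(\cdot+u),f\rangle_z|:|u|\le1,\ z\in D_L(0)\}.$$

By (13), $|H|-\operatorname{Re}H\le2N(L)+CL^{-3/2}$ on $D_L(0)$. Sum Lemma 3 over the heights $2^jL$, using $H(iL)\to0$, and then apply (9). For $L\ge4$ this gives

$$E(iL)^{1/2}\le C\sum_{j\ge0}N(2^jL)^{1/2}+CL^{-3/4}. \tag{18}$$

**Lemma 5.** Every limit obtained in this way has the following properties.

(i) If $\tau>0$, then $(\mu,Q)$ is certified and $\Pi\mu+\tau Q=f$.

(ii) If $f=\Pi\mu_0+\tau Q_0$ for a certified pair $(\mu_0,Q_0)$, then $\mu=\mu_0$.

(iii) If $\|f\|\le1$, then $\nu(\{0\})\le U(\tau)$.

*Proof:* (i) By Cauchy–Schwarz, $N(L)\le C(E(iL)/(\tau L))^{1/2}$. Suppose $E(iL)\le K L^{-\alpha}$ for all $L\ge4$, with $\frac12\le\alpha\le1$. Then (18) gives

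$$E(iL)\le C_\tau(1+\sqrt K)L^{-(1+\alpha)/2}.$$

Start from $\alpha=\frac12$ and iterate. The constants stay bounded and the exponents tend to 1, so $E(iL)=O(1/L)$.

Since $\pi LP_{iL}\uparrow1$, the measure $\nu$ is finite and $Q\in L^2$. The test functions in (17) are dense in $PW$, which gives the equation.

(ii) For $\tau>0$, combine (i) with Lemma 1(i). For $\tau=0$, apply (8) to $\mu_0$ with $g=Q_m(\cdot+u)$, and let $m\to\infty$. This gives $N(L)=O(1/L)$. By (18), $\nu$ is finite. Then (17) gives $\Pi\mu=\Pi\mu_0$, and Lemma 1(i) applies.

(iii) For $\tau>0$ this follows from (i), so let $\tau=0$. Split $f$ into a compactly supported part and a part of small $L^2$ norm. This shows that $N(L)=o(L^{-1/2})$, and (18) gives $E(iL)=o(L^{-1/2})$.

Let $\varphi_L(x)=\operatorname{sinc}^2(x/L)$. Since $\varphi_L\le CLP_{iL}$, the measure $\varphi_L\mu$ has total variation $o(\sqrt L)$. By (17), its Fourier transform equals that of $\varphi_Lf$ on $|\xi|\le\frac12-\frac1L$. The rest of the band has length $2/L$, so

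$$\|\Pi(\varphi_L\mu)\|^2\le\|f\|^2+o(1)\qquad(L\to\infty).$$

Truncate and discretize $\varphi_L\nu$ within the support of $\nu$, keeping its atom at 0, and multiply by $Q$. Then apply Lemma 1(ii) with $\delta=1$. These steps change the projection arbitrarily little in $L^2$.

For each $\varepsilon>0$ we thus obtain a certified pair with an atom of size $\nu(\{0\})$ at 0 and a projection of norm at most $1+\varepsilon$. Dividing the measure by $1+\varepsilon$ proves the claim. ∎

### C. Completion of the Proof

Far from the sources, $\Pi_m\mu_*$ tends to zero locally uniformly. There $y$ and $w$ have the same local limits.

If (a) failed, a diagonal choice would give radii $r_m\to0$ and centers moving away from the sources, with window masses above $U(\tau)+\varepsilon$. By Lemma 4(i), a subsequential limit would have $\|f\|\le1$ and $\nu(\{0\})\ge U(\tau)+\varepsilon$. This contradicts Lemma 5(iii).

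For (b), take any pair $(\mu_0,Q_0)$ admissible in (3). Use Lemma 4(ii) with $f=\Pi\mu_0+\tau Q_0$. By Lemma 5(ii), the centered solutions converge to $\mu_0$, which proves (b) for $r>0$. Together with the uniform mass bound, it also shows that $U(\tau)<\infty$.

For $r=0$ and $\tau>0$, first multiply $\mu_0\neq0$ by a constant $c<1$ close to 1. This makes the constraint in (3) strict, because

$$\|c\,\Pi\mu_0+\tau Q_0\|^2=c^2\|\Pi\mu_0\|^2+2c\tau\|\mu_0\|_{TV}+\tau^2\|Q_0\|^2.$$

By Lemma 1(ii), we may then assume $(|Q_0|^2)''(0)<0$. Since $Q_m\to Q_0$ with all derivatives, $|Q_m|$ equals 1 at no more than one point near 0. The mass there is therefore a single atom.

For (c), Lemma 4(iii) gives $f=\Pi\mu^g$. The assertions follow from Lemma 5(i), (ii) and Lemma 1(i). ∎

## Appendix D: The Two-Atom Certificate

Let $h(x)=\sin x/x=\int_0^1\cos(\xi x)\,d\xi$ and $x_*=\pi t_*=4.4934\ldots$. To justify (6), we show that $F(x)=h(x)+h(x_*-x)$ satisfies $|F|\le1-\rho=0.7827\ldots$.

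The lower bound follows from $F\ge-2\rho$. For the upper bound, symmetry lets us assume $x\le x_*/2$. Note that $|F''''|\le2/5$.

- For $x\le-2$, we have $F\le\frac12+\frac16$.
- For $-2\le x\le1.25$, we use $h'(x_*)=0$, $h''(x_*)=\rho$ and $h'''(x_*)=-2\rho/x_*$. Taylor's formula at 0 gives
$$F(x)-(1-\rho)\le x^2\Big(-\frac{1-3\rho}6+\frac{\rho x}{3x_*}+\frac{x^2}{60}\Big).$$
The bracket is convex and is below $-0.01$ at both endpoints.
- For $|x-x_*/2|\le1$, we expand at $x_*/2$. There the odd derivatives vanish, $F<0.70$ and $F''<0.08$. Hence $F(x)<0.70+0.04+\frac1{60}<0.76$.

Since $x_*/2-1<1.25$, these three ranges cover all $x\le x_*/2$. ∎
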